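# WHEN CAN ADDITIVE INDEX MODELS BE FITTED AT THE UNIVARIATE RATE IN POLYNOMIAL TIME?

Claude

*Autonomous unpublished manuscript*

*Abstract:* Additive indices are attractive in nonlinear sufficient dimension reduction because they promise the univariate rate $n^{-2m/(2m+1)}$ together with feasible computation. We study when both can be had, uniformly over the model $\mathbb E(Y|X)=G\{f_1(X_1)+\cdots+f_p(X_p)\}$. Here $p$ is fixed, $Y$ is bounded, the design density is bounded above and below, the $f_j$ have $m\ge2$ bounded derivatives, and $G$ has Hölder smoothness $\beta$. No monotonicity, identifiability or linearity condition is imposed. For a given link, we construct polynomial-time estimators of the regression function whose squared error attains every exponent below $\min\{2m/(2m+1),\,2m\beta/(2m\beta+p)\}$. Assuming that noisy sparse linear equations over large prime fields are hard, no larger exponent is possible. Under that assumption, the univariate exponent can therefore be approached in polynomial time exactly when $\beta\ge p$. For an unknown link the impossibility result persists, and the estimator works with $p+m-1$ in place of $p$. Estimators that are linear in the responses need $\beta\ge mp$.

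*Key words and phrases:* Additive model, computational lower bound, Lasso, link function, minimax rate, nonlinear dimension reduction.

## 1. Introduction

Sufficient dimension reduction (SDR) looks for a low-dimensional function $f$ of a $p$-dimensional predictor $X$ such that $Y\perp X|f(X)$. Sliced inverse regression (Li (1991)) finds a linear $f$ from an eigenvalue problem, and its kernel version (Wu (2008)) allows $f$ to be nonlinear. Lian and Wang (2016) proposed taking $f$ to be additive. With one index, the regression of any bounded function of the response, a slice indicator for instance, then has the form

$$F(x)=\mathbb E(Y|X=x)=G\{f(x)\},\qquad f(x)=f_1(x_1)+\cdots+f_p(x_p).\tag{1.1}$$

For components of smoothness $m$, their estimator of the index essentially attains the univariate rate $n^{-2m/(2m+1)}$, and it requires only an eigen-decomposition. The guarantee is for a fixed distribution, and it rests on a linearity condition over a whole reproducing kernel Hilbert space.

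The statistical side of (1.1) is well understood without such a condition. Stone (1985) treated the identity link, and Horowitz and Mammen (2004) treated a known link under regularity conditions. Horowitz and Mammen (2007) obtained the univariate rate for an arbitrary unknown link that is as smooth as the components. Schmidt-Hieber (2020) obtained dimension-free rates for neural networks on general compositions. The last two results concern near-global minimizers of nonconvex criteria, so they do not say whether the rate can be computed. For a recent treatment of computation in a different nonlinear index model, see Wu and Maggioni (2026).

We show that the answer depends on how the smoothness $\beta$ of the link compares with the number of predictors. Put

$$\alpha(d)=\min\Big\{\frac{2m}{2m+1},\ \frac{2m\beta}{2m\beta+d}\Big\}.\tag{1.2}$$

Suppose that $m\ge2$, that $Y$ is bounded, and that the design density is bounded above and below. If the link is given, every exponent below $\alpha(p)$ can be attained in polynomial time. Under an average-case hardness assumption, no exponent above $\alpha(p)$ can. The two terms of $\alpha(p)$ cross at $\beta=p$, whatever the value of $m$. If the link is unknown, every exponent below $\alpha(p+m-1)$ can be attained. For twice differentiable components, this locates the threshold to within one derivative.

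In Section 2 we construct the estimator, which is a fixed number of Lasso fits with a dictionary that is rebuilt after each fit. In Section 3 we state the hardness assumption, give evidence for it, and present the matching bound. Section 4 contains examples and a result for several indices, and Section 5 lists what remains open. The longer proofs are in the supplementary material at the end of the paper.

## 2. Estimation by an Iterated Lasso

We observe $n$ independent copies of $(X,Y)$ satisfying (1.1). The following assumptions are used.

(A) $|Y|\le1$, and $X$ has a density on $[0,1]^p$ with values in $[1/C_0,C_0]$.

(B) For an integer $m\ge2$, each $f_j$ is in $C^m[0,1]$, with $\|f_j^{(i)}\|_\infty\le1$ for $0\le i\le m$.

(C) Let $\beta>0$ and let $\beta_0$ be the largest integer strictly below $\beta$. The link $G:R\to R$ satisfies $\|G^{(i)}\|_\infty\le1$ for $0\le i\le\beta_0$, and $|G^{(\beta_0)}(u)-G^{(\beta_0)}(u')|\le|u-u'|^{\beta-\beta_0}$.

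The density in (A) is unknown and need not be smooth, and the predictors may be dependent. The link may oscillate or be flat, so the $f_j$ need not be identifiable. We therefore take $F$ as the target. For a binary response, $F(X)$ is itself the minimal sufficient reduction.

Write $\|\cdot\|$ for the norm of $L^2[0,1]^p$. An estimator *has exponent* $a$ if $\mathbb E\|\hat F-F\|^2=O(n^{-a})$ uniformly over (A)–(C). It runs in *polynomial time* if a randomized algorithm computes $\hat F(x)$ from the sample and $x$ in time polynomial in $n$. The polynomial may depend on $p,m,\beta$ and $a$. The link is *given* if the algorithm may query values of $G$; the risk is still maximized over all links in (C). Let $a_{\rm giv}$ and $a_{\rm unk}$ be the suprema of the exponents of polynomial-time estimators, for a given and for an unknown link.

**Theorem 1.** *Under* (A)–(C), *$a_{\rm giv}\ge\alpha(p)$ and $a_{\rm unk}\ge\alpha(p+m-1)$.*

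Let $d=p$ if the link is given and $d=p+m-1$ if it is not. Set

$$\theta=\min(1,\beta/d),\qquad L=\Big\lfloor\frac{\log_2n}{2m\theta+1}\Big\rfloor,\qquad\epsilon=2^{-m\theta L}.$$

Then $\epsilon^2\asymp2^L/n\asymp n^{-\alpha(d)}$. Fix a small $\gamma>0$. We write $A\preceq B$ if $A\le C'n^{C\gamma}B$, where $C$ depends only on $p,m,\beta$, and $C'$ is free of $n$ and of the distribution. A *step function* is a rational-valued function that is constant on the half-open cells of a fixed dyadic grid. The mesh of the grid is of order $n^{-c}$, with $c$ a sufficiently large constant.

The theorem rests on the following approximation result.

**Proposition 1.** *From any step function $F_0$ with $|F_0|\le1$, one can compute in polynomial time a set $\mathcal D$ of step functions of norm at most one with the following property. For every $F$ of the form* (1.1) *satisfying* (B) *and* (C), *with the given link if there is one, there are coefficients $c_\phi$ such that*

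$$\Big\|F-F_0-\sum_{\phi\in\mathcal D}c_\phi\phi\Big\|\preceq\epsilon,\qquad\sum_{\phi\in\mathcal D}|c_\phi|\preceq2^{L/2}\big(\|F-F_0\|+\epsilon\big).\tag{2.1}$$

We have no restricted eigenvalue condition for $\mathcal D$, so we use only the slow rate of the Lasso (Tibshirani (1996); Greenshtein and Ritov (2004)). The point of (2.1) is that the $\ell_1$ norm shrinks with the current error. The slow rate then improves each time it is applied.

**Proof of Theorem 1.** Let $[z]$ be the nearest point of $[-1,1]$ to $z$, and let $\Psi(z)=\int_0^z[u]\,du$. We use the matching loss $\Psi(z)-yz$ of Auer, Herbster, and Warmuth (1996), which is convex and 2-Lipschitz in $z$. Its risk $\mathcal L(g)=\mathbb E\{\Psi(g(X))-Yg(X)\}$ satisfies

$$\frac{1}{2C_0}\|[g]-F\|^2\le\mathcal L(g)-\mathcal L(F)\le\frac{C_0}{2}\|g-F\|^2,\tag{2.2}$$

because the conditional excess risk equals $\int_{F(x)}^{g(x)}([u]-F(x))\,du$.

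Fix an integer $K$, split the sample into $2K$ parts of equal size, and start from the estimate zero. Each of $K$ rounds uses two new parts. Let $F_0$ be the current estimate, condition on it, and compute $\mathcal D$. Let $\bar\phi$ be $\phi$ truncated at $\pm\lceil\sqrt n\rceil$, so that $\int|\phi-\bar\phi|\le n^{-1/2}$.

For each power of two $B\in[1/n,n]$, minimize the empirical loss on the first part over

$$g=F_0+\sum c_\phi\bar\phi,\qquad\sum|c_\phi|\le B.$$

This convex program can be solved to accuracy $1/n$ in polynomial time. Call the solution $g_B$.

By symmetrization and contraction, the expected uniform deviation of the empirical loss from $\mathcal L$, both centered at $F_0$, is at most $CB$ times the expected maximum of the absolute Rademacher averages of the $\bar\phi$. These functions have bounded second moments, are $O(\sqrt n)$, and are polynomially many. By Bernstein's inequality the deviation is $O(Bn^{-1/2}\log n)$.

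Take the smallest $B$ that accommodates the coefficients in (2.1). It exists when $\gamma$ is small and $n$ is large. Truncation changes the risk of that combination by $O(Bn^{-1/2})$. Hence (2.2) gives

$$\mathbb E\|[g_B]-F\|^2\preceq\epsilon^2+Bn^{-1/2}\preceq\epsilon\big(\|F-F_0\|+\epsilon\big).$$

The next estimate is the $[g_B]$ with the smallest residual sum of squares on the second part. This selection costs a constant factor and an additive $O(n^{-1}\log n)$ (Györfi et al. (2002, Theorem 7.1)).

Let $e_i$ be $\epsilon$ plus the root mean squared error after $i$ rounds. We have shown that $e_{i+1}^2\le M\epsilon e_i$ for some $1\le M\preceq1$, and $e_0\le2$. Thus $e_K\le2M\epsilon^{1-2^{-K}}$. Taking $K$ large and $\gamma$ small gives any exponent below $\alpha(d)$. ∎

Kernel ridge regression with a fixed kernel, whether additive or product, cannot reach the same threshold. The argument is a standard one for linear estimators; see Hayakawa and Suzuki (2020) for related bounds.

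**Proposition 2.** *Under* (A)–(C), *an estimator that is linear in the responses has exponent at most $2\beta/(2\beta+p)$, even if the link is given. In particular, linear estimators can approach the univariate exponent only if $\beta\ge mp$.*

**Proof.** Let $X$ be uniform and $Y\in\{-1,1\}$. For $h\in\{1,\dots,K\}^p$, the functions $\phi_h=\sqrt2\cos(2\pi h^Tx)$ are orthonormal. With $b=cK^{-\beta}$ and $c$ small, all the $b\phi_h$ belong to the model and share one link.

Write $\langle\hat F,\phi_h\rangle=w_h^T(Y_1,\dots,Y_n)^T$. Given the design, the risk at $b\phi_h$ is at least

$$b^2\big(1-\sqrt{2n}\,|w_h|\big)_+^2+\frac12\sum_{h'}|w_{h'}|^2.$$

Its average over $h$ is at least $\min\{b^2/4,K^p/(16n)\}$. Take $K\asymp n^{1/(2\beta+p)}$. ∎

## 3. Limits of Polynomial-Time Estimation

Let $q$ be a prime and let $z$ be uniform on $Z_q^{kq}$. We observe $N$ linear equations, which are independent given $z$. Each involves $k$ distinct unknowns chosen at random, with independent uniform nonzero coefficients. Under the *planted* law, the right-hand side is the true value with probability $\delta$ and is uniform otherwise. Under the *null* law it is always uniform. A test *succeeds* if both error probabilities tend to zero as $q\to\infty$.

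(D) For every $\eta>0$ there is a $k_0$ such that the following holds for each fixed $k\ge k_0$. If $N=\lceil q^u\rceil$ and $\delta=q^{-w}/2$, with constants $u,w\ge0$ satisfying $u-2w\le(1-\eta)k$, then no randomized test running in time polynomial in $q$ succeeds.

This is the large-field analogue of the noisy $k$-XOR hypothesis, which descends from Feige (2002). Sparse noisy equations modulo $q$ were studied by Jain, Lin, and Saha (2024) and Bangachev et al. (2024). The noise model above appears in Bresler and Harbuzova (2026), who also discuss the scale $N\delta^2$ for the binary problem. For the refutation problem at constant noise, Kocurek and Manohar (2025) gave a spectral algorithm and a nearly matching sum-of-squares bound. In our parametrization their threshold is near $q^{k-1}$ equations.

Assumption (D) is unproved, and the case $w>0$ has been studied less than its binary counterpart. We therefore verify it for low-degree tests, in the samplewise sense of Brennan et al. (2021).

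**Proposition 3.** *Fix $k$ and suppose that $N\delta^2\le q^{k-2}$. Let $T$ be a sum of functions, each depending on at most $q^{1/(2k)}$ equations. Uniformly in $T$, the planted and null means of $T$ differ by $o(1)$ times its null standard deviation.*

**Proof.** Given $z$, the likelihood ratio of one equation $(c,y)$ is $1+\Lambda_z$, where

$$\Lambda_z=\delta\sum_{h=1}^{q-1}\exp\{2\pi ih(y-c^Tz)/q\}.$$

For an independent copy $z'$ of $z$, let $b_j=1$ if $z_j=z_j'$, and $b_j=-1/(q-1)$ otherwise. The null inner product $\langle\Lambda_z,\Lambda_{z'}\rangle$ is $\delta^2(q-1)$ times the average of $\prod_{j\in A}b_j$ over all $k$-sets $A$. Its modulus is at most $C\delta^2q^{1-k}(Z+2k)^k$, where $Z\sim\mathrm{Bin}(kq,1/q)$ counts the agreements of $z$ and $z'$.

Since $\mathbb Ee^Z$ is bounded, $\mathbb E(Z+2k)^{kl}\le(Cl)^{kl}$ for all $l\ge1$. The squared norm of the projection of the centered likelihood ratio on the statistics in question is therefore

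$$\sum_{1\le l\le q^{1/(2k)}}\binom Nl\,\mathbb E\langle\Lambda_z,\Lambda_{z'}\rangle^l\le\sum_{l\ge1}\big(CN\delta^2q^{3/2-k}\big)^l=o(1).$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 2.** *Consider the model* (A)–(C).

(i) *If* (D) *holds, then $a_{\rm giv}\le\alpha(p)$ and $a_{\rm unk}\le\alpha(\max(p,m))$.*

(ii) *If* (D) *is assumed only for $w=0$, then $a_{\rm unk}\le a_{\rm giv}\le2m\beta/p$.*

*Both statements remain true if $X$ is known to be uniform and $Y\in\{-1,1\}$.*

Random constraint problems were used to limit learning algorithms by Daniely (2016) and Barak and Moitra (2016). Song, Zadik, and Bruna (2021) showed that cosine links are hard in growing dimension. Here the dimension is fixed, so the unknowns have to be stored in $p$ smooth functions of one variable. We store them as local slopes at many scales. The points where the slopes change are staggered, which allows random equations to be converted into observations from the uniform design with an arbitrarily small loss in the exponent.

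Combining the two theorems gives the main conclusion.

**Corollary 1.** *Under* (A)–(D),

$$a_{\rm giv}=\alpha(p),\qquad\alpha(p+m-1)\le a_{\rm unk}\le\alpha(\max(p,m)).$$

*In particular, $a_{\rm giv}=2m/(2m+1)$ if and only if $\beta\ge p$.*

For a given link with $\beta\ge1$, the model has sup-norm entropy $O(t^{-1/m})$ at radius $t$, so least squares over a net attains $2m/(2m+1)$. The loss for $1\le\beta<p$ is thus purely computational.

Theorem 2 also limits SDR methods that return only an index.

**Corollary 2.** *Assume* (D) *and $p>m$. Suppose a polynomial-time method returns an index $\hat f:[0,1]^p\to[-p,p]$ such that $\mathbb E\inf_g\|g\circ\hat f-F\|^2=O(n^{-a})$ uniformly over* (A)–(C), *where $g$ ranges over the links in* (C). *Then $a\le2m\beta/(2m\beta+p)$.*

**Proof.** Compute $\hat f$ from half of the sample. On the other half, regress $Y$ on $\hat f(X)$ by truncated piecewise polynomial least squares. By Theorem 11.3 of Györfi et al. (2002), a fit from a $K$-dimensional space has risk at most a constant times the squared approximation error plus $K\log n/n$, for any design. Optimizing $K$ gives risk $O\{n^{-a}+(\log n/n)^{2\beta/(2\beta+1)}\}$. Since $p>m$, we have $2\beta/(2\beta+1)>2m\beta/(2m\beta+p)$, and Theorem 2 gives the claim. ∎

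## 4. Examples

### 4.1. Twice differentiable components

Table 1 takes $m=2$, the order used in the numerical work of Lian and Wang (2016). In every row the exponent is $4/5$ when computing time is unlimited, even if the link is unknown.

Table 1. Exponents for $m=2$. In the last two columns, upper limits below $4/5$ use (D).

| $\beta$ | $p$ | Linear estimators, at most | $a_{\rm giv}$ | $a_{\rm unk}$ |
|---|---|---|---|---|
| 2 | 3 | 4/7 | 8/11 | between 2/3 and 8/11 |
| 2 | 10 | 2/7 | 4/9 | between 8/19 and 4/9 |
| 4 | 4 | 2/3 | 4/5 | between 16/21 and 4/5 |
| 6 | 5 | 12/17 | 4/5 | 4/5 |

The first row has the smoothness considered by Horowitz and Mammen (2007). Under (D), three predictors already put their rate out of uniform reach in polynomial time. In the last row the univariate exponent is approached for all unknown links in (C), with no hardness assumption, although no linear estimator approaches it.

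### 4.2. Several indices

Fix $r$, let each $f_j$ take values in $R^r$ with coordinates satisfying (B), and let $G$ lie in the unit Hölder ball of order $\beta$ on $R^r$. When there are enough predictors, the number of indices does not affect the exponent.

**Proposition 4.** *In this model, assume* (A), (D) *and $p\ge2m\beta$. For a given link, the supremum of the polynomial-time exponents is $2m\beta/(2m\beta+p)$.*

## 5. Conclusion and Discussion

For one additive index and a given link, we have determined the polynomial-time exponent for every $p$, every $\beta>0$ and every integer $m\ge2$, subject to (D). Additivity delivers its full benefit when the link has $p$ derivatives. Below that threshold, efficient estimators behave as they would for a general function of $p$ variables with smoothness $m\beta$.

For an unknown link we have not found the exact exponent in all cases: the effective dimension lies between $\max(p,m)$ and $p+m-1$. The case of several indices with $p<2m\beta$ is also open. Our averaging step removes high frequencies of the link because a scalar index that is not locally flat must move across them. A vector index can move orthogonally to a high frequency.

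Theorem 1 loses an arbitrarily small power of $n$, and the degree of its running time is large. It is a statement about feasibility, and we do not propose the algorithm for data analysis. Theorem 2 is a minimax statement whose hard links change with $n$. It does not conflict with guarantees at a fixed, well-identified distribution, such as that of Lian and Wang (2016).

## Supplementary Materials

### S1. Proof of Proposition 1

We split the identity operator into local pieces that depend on the unknown $f$. Each piece, however, has only polynomially many possible forms, and the dictionary covers all of them. The pieces are combined as in the sparse grids of Smolyak (1963). The link frequency $2^{m\ell}$ is paired with the length $2^{-\ell}$, which for $m=2$ is the scaling of the wave atoms of Demanet and Ying (2007).

Let $H=\lceil n^\gamma\rceil$, and note that $2^L\le n$. Constants $C$ may depend on $\gamma$.

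**Step 1. Frequencies of the link.** Multiply $G$ by a fixed smooth compactly supported function equal to one on $[-3p,3p]$. This leaves $F$ unchanged.

Let $\varphi$ be a real even Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\lambda_\ell=2^{m\ell}$ and $\varphi_\ell(u)=\lambda_\ell\varphi(\lambda_\ell u)$. Define $G_0=G*\varphi_0$ and $G_\ell=G*(\varphi_\ell-\varphi_{\ell-1})$ for $\ell\ge1$. All moments of $\varphi$ of positive order vanish, so

$$\|G_\ell\|_\infty\le C2^{-m\beta\ell},\qquad\Big\|G-\sum_{\ell\le L}G_\ell\Big\|_\infty\le C2^{-m\beta L}\le C\epsilon.\tag{S.1}$$

Let $\mathcal B_\ell$ be the space of real Schwartz functions with spectrum in $\{\lambda_{\ell-1}\le|\xi|\le2\lambda_\ell\}$, or in $[-2,2]$ if $\ell=0$. Then $G_\ell\in\mathcal B_\ell$. We use three standard facts about $g\in\mathcal B_\ell$, writing $\lambda=\lambda_\ell$ and $\tau=1/(2\lambda)$.

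- Bernstein's inequality gives $\|g'\|_\infty\le2\lambda\|g\|_\infty$.
- If $\ell\ge1$, then $g$ has an antiderivative in $\mathcal B_\ell$ bounded by $C\|g\|_\infty/\lambda$. It is the convolution of $g$ with a rescaled Schwartz function whose transform equals $1/(i\xi)$ on the spectrum.
- Poisson summation gives the sampling formula

$$g(a+v)=\sum_{k\in Z}\varphi(v/\tau-k)\,g(a+k\tau).\tag{S.2}$$

The terms of (S.2) with $|v/\tau-k|>H$ contribute $O(n^{-A})\|g\|_\infty$ for every fixed $A$.

For a compactly supported signed measure $\mu$, define

$$|\mu|_\ell=\sup\Big\{\Big|\int g\,d\mu\Big|:\ g\in\mathcal B_\ell,\ \|g\|_\infty\le1\Big\}.$$

The space $\mathcal B_\ell$ is invariant under translation and under convolution with such measures. Hence

$$|\mu*\nu|_\ell\le|\mu|_\ell\,|\nu|_\ell.\tag{S.3}$$

Finally, put $\sigma_\ell(t)=\min\{1,2^{m(\ell-t)}\}$.

**Step 2. Averaging in one coordinate.** In this step $f$ denotes a single component. Let $I$ be a half-open dyadic interval of length $2^{-s}$, with $0\le s\le L$, and put $\eta=2^{-ms}$.

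Let $P=P_I$ be the Taylor polynomial of $f$ of degree $m-1$ at the left end of $I$, with the derivatives rounded toward zero to multiples of $n^{-m}/m$. On $I$ we have $|P|\le3$, $|P'|\le3$ and

$$|(f-P)^{(i)}|\le2\eta|I|^{-i},\qquad0\le i\le m.\tag{S.4}$$

Starting from $I$, bisect every interval on which the oscillation of $P$ exceeds $C_1\eta$. Call the resulting intervals $J$ the *pieces* of $I$. On each piece, $f$ oscillates by at most $C\eta$. Call $I$ *flat* if it was not bisected.

Suppose $I$ is not flat. By equivalence of norms on polynomials of degree below $m$, the oscillation of $P$ on each piece is at least $cC_1\eta$, where $c$ depends only on $m$. For the same reason, $J$ contains a dyadic interval $J'$ of fixed relative length on which $|P'|\ge cC_1\eta/(2|J|)$. We take the leftmost such interval. With $C_1=6/c$, (S.4) yields

$$|f'|\ge\eta/|J|\ \text{ on }J',\qquad|f'|\le C\eta/|J|\ \text{ on }J.\tag{S.5}$$

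Let $\pi_J$ have a fixed $C^\infty$ probability density, rescaled to be supported in the middle half of $J'$.

If $I$ is flat, its only piece is $J=I$. We then let $\pi_J$ be the point mass at a grid point $y_I\in I$, to be chosen in Step 4. In both cases $|J|$ is at least a constant times $n^{-m}$, so the pieces are unions of grid cells.

Let $J(x)$ be the piece at generation $s$ that contains $x$. Define

$$(E_sh)(x)=\int h\,d\pi_{J(x)},\qquad E_{-1}=0,\qquad D_s=E_s-E_{s-1}.$$

Let $\mu_{s,x}$ be the image of $\pi_{J(x)}$ under $f$, and let $\mu_{-1,x}=0$. Writing $\delta_a$ for the point mass at $a$, Bernstein's inequality gives

$$|\mu_{s,x}-\delta_{f(x)}|_\ell\le C\sigma_\ell(s),\qquad|\mu_{s,x}-\mu_{s-1,x}|_\ell\le C\sigma_\ell(s).\tag{S.6}$$

The *label* of $I$ consists of $I$ and $P_I$ and, if $I$ is flat, of $y_I$ and the value $f(y_I)$ rounded to a multiple of $n^{-m}$. There are polynomially many possible labels. The label determines the operator $1_IE_s$.

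**Lemma 1.** *Let $0\le\ell\le L$ and $s\le t\le L$. The label of $I$ determines a list of $\preceq2^{t-s}$ measure-valued functions $U$ on $I$, constant on pieces, with the following properties.*

(a) *For each $U$, all the measures $U(x)$ have total variation at most one and are supported in a common interval of length $C2^{-\ell}$.*

(b) *Some linear combination of the list, with coefficients of modulus $\preceq1$, is within $\preceq\sigma_\ell(t)$ of $\mu_{s,x}$ in $|\cdot|_\ell$, uniformly in $x\in I$.*

**Proof.** If $t\le\ell$, the empty list works. Assume that $t>\ell$, so that $\sigma_\ell(t)=\lambda2^{-mt}\ge\lambda n^{-m}$. If $I$ is flat, use the point mass at the rounded value of $f(y_I)$. Otherwise put $\kappa=\lambda\eta$.

*Case 1: $\kappa\le H$.* By (S.2) and (S.4), for $y\in I$,

$$\Big|\delta_{f(y)}-\sum_{|k|\le5H}u_k(y)\,\delta_{P(y)+k\tau}\Big|_\ell=O(n^{-m}),\qquad u_k=\varphi\{(f-P)/\tau-k\}.$$

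The chain rule and (S.4) give $|u_k^{(i)}|\le C\kappa H^{m-1}|I|^{-i}$ for $1\le i\le m$. In particular $|u_k^{(m)}|\preceq\lambda$.

On each dyadic $I'\subset I$ of length $2^{-t}$, replace $u_k$ by its Taylor polynomial of degree $m-1$. The total error is $\preceq\lambda2^{-mt}$. Now integrate against $\pi_{J(x)}$. The required list is

$$U(x)=\int_{I'}z_{I'}(y)^i\,\delta_{P(y)+k\tau}\,\pi_{J(x)}(dy),\qquad0\le i<m,\quad|k|\le5H,$$

where $z_{I'}$ is the increasing affine map of $I'$ onto $[0,1)$. Property (a) holds because $P(I')$ has length at most $3\cdot2^{-t}$.

*Case 2: $\kappa>H$.* Here $\ell\ge1$. Call a piece *long* if $|J|\ge2^{-t}\kappa/H$. There are at most $2^{t-s}H/\kappa$ long pieces.

On a long piece, let $a$ be the value of $P$ at the left end, so that $|f-a|\le C\eta$ there. By (S.2), $\mu_{s,x}$ is within $O(n^{-m})$ of a combination, with bounded coefficients, of the $\delta_{a+k\tau}$ with $|k|\le C\kappa$. We list the functions $1_J(x)\delta_{a+k\tau}$. Their total number is $O(2^{t-s}H)$.

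It remains to show that $|\mu_{s,x}|_\ell\le C\lambda2^{-mt}$ on the other pieces. Put $v=\eta/|J|$ and $h=c'\min(2^{-t},|J|)$, where $c'$ is a small constant. Since $J$ is not long and $\kappa>H$, we have $\lambda vh\ge c'H$.

Let $\tilde f$ be the convolution of $f$ with a smooth kernel that is supported in $[-h,h]$ and reproduces polynomials of degree below $m$. On the support of $\pi_J$,

$$|\tilde f-f|\le Ch^m,\qquad|\tilde f'-f'|\le Ch^{m-1}\le v/2.$$

The last inequality uses $m\ge2$, $|J|^m\le\eta$ and the smallness of $c'$. By (S.5), $|\tilde f'|\ge v/2$ there. Placing $i-1$ derivatives on the kernel also gives $|\tilde f^{(i)}|\le C_ivh^{1-i}$ for all $i\ge1$. The density $\omega$ of $\pi_J$ satisfies $|\omega^{(i)}|\le C_i|J|^{-1}h^{-i}$.

Let $g\in\mathcal B_\ell$ with $\|g\|_\infty\le1$, and let $g_1\in\mathcal B_\ell$ be its antiderivative. Then

$$\int g(\tilde f)\,\omega=-\int g_1(\tilde f)\,(\omega/\tilde f')'.$$

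After $A$ such integrations by parts, the integral is at most $C_A(\lambda vh)^{-A}$ in modulus. This is $O(n^{-m})$ once $A\ge m/\gamma$. Replacing $\tilde f$ by $f$ changes the integral by at most $C\lambda h^m\le C\lambda2^{-mt}$. ∎

Apply Lemma 1 to $I$ and, if $s>0$, to its parent. We obtain approximations $\Delta^t$, for $s\le t\le L$, to the function $\Delta(x)=\mu_{s,x}-\mu_{s-1,x}$ on $I$. Put $\Delta^{s-1}=0$, $\Delta^{L+1}=\Delta$ and $\nu_t=\Delta^t-\Delta^{t-1}$. Using (S.6) for the term $t=s$, we get

$$\Delta=\sum_{t=s}^{L+1}\nu_t,\qquad|\nu_t(x)|_\ell\preceq\sigma_\ell(t).\tag{S.7}$$

For $t\le L$, the function $\nu_t$ is a combination of $\preceq2^{t-s}$ listed functions, with coefficients of modulus $\preceq1$.

**Step 3. Combining the coordinates.** Construct $E_{j,s}$ and $D_{j,s}$ from $f_j$, acting on the $j$th coordinate. Write $|\mathbf s|=s_1+\cdots+s_p$. Expanding one coordinate at a time gives

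$$\mathrm{Id}=\sum_{|\mathbf s|\le L}D_{1,s_1}\cdots D_{p,s_p}+\sum_{j=1}^p\ \sum_{s_1+\cdots+s_j=L}D_{1,s_1}\cdots D_{j-1,s_{j-1}}(\mathrm{Id}-E_{j,s_j}).\tag{S.8}$$

In the second sum, set $s_i=0$ for $i>j$. There are $\preceq1$ operators $T$ on the right. To each we attach the partition of the cube into $2^{|\mathbf s|}$ dyadic rectangles $Q$ with sides $2^{-s_j}$. The operator $1_QT$ is determined by at most $2p$ labels.

We claim that these labels determine a space $W_{T,Q}$ of functions supported on $Q$, and that some $w_{T,Q}\in W_{T,Q}$ satisfies

$$\dim W_{T,Q}\preceq2^{L-|\mathbf s|},\qquad\|1_QTF-w_{T,Q}\|_\infty\preceq\epsilon.\tag{S.9}$$

Since $T$ has sup-norm operator bound $2^p$, (S.1) allows us to treat each $G_\ell\circ f$, $\ell\le L$, separately. From $\sigma_\ell(t)\le2^{m\theta(\ell-t)}$ and $\theta d\le\beta$ we have

$$2^{-m\beta\ell}\prod_{j=1}^p\sigma_\ell(t_j)\le\epsilon\qquad\text{whenever }|\mathbf t|\ge L-(d-p)\ell.\tag{S.10}$$

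Suppose $T$ is in the second sum of (S.8). Then $T(G_\ell\circ f)(x)$ is the integral of $G_\ell$ against a convolution of $p$ measures. Each of them is a point mass or is bounded by (S.6). Since $|\mathbf s|=L$, (S.3) and (S.10) show that $W_{T,Q}=\{0\}$ works.

Suppose $T$ is in the first sum. For $x\in Q$, (S.7) gives

$$T(G_\ell\circ f)(x)=\sum_{\mathbf t}\int G_\ell\ d\{\nu_{1,t_1}(x_1)*\cdots*\nu_{p,t_p}(x_p)\}.$$

Discard the terms with $|\mathbf t|>L-(d-p)\ell$. By (S.3) and (S.10) this costs $\preceq\epsilon$. Each remaining term is a combination of $\preceq2^{|\mathbf t|-|\mathbf s|}$ functions

$$x\mapsto\int G_\ell\ d\{U_1(x_1)*\cdots*U_p(x_p)\},\tag{S.11}$$

with the $U_j$ taken from the lists of Lemma 1. If the link is given, these functions are known. Their span, over all $\ell$ and all retained $\mathbf t$, satisfies (S.9).

If the link is unknown, we use property (a). For fixed $U_1,\dots,U_p$, the measures in (S.11) are supported in one known interval of length $C2^{-\ell}$. On that interval, (S.2) represents $G_\ell$, up to $O(n^{-A})$ for any fixed $A$, by $\preceq2^{(m-1)\ell}$ of the known functions $\varphi(\cdot/\tau-k)$ with bounded coefficients. We put each of these in place of $G_\ell$ in (S.11). Since $d-p=m-1$, the number of functions for each retained term is $\preceq2^{|\mathbf t|-|\mathbf s|+(m-1)\ell}\le2^{L-|\mathbf s|}$. This proves (S.9).

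**Step 4. Size of the coefficients.** Put $R=F-F_0$. Choose the nodes $y_I$ of the flat intervals independently and uniformly, at first without restricting them to the grid.

For each coordinate and generation, the measure $\sum_J|J|\pi_J$ has a mean with bounded density. These measures are independent across coordinates. Each $T$ is a signed sum of at most $2^p$ products of averaging operators and identities. Jensen's inequality therefore gives $\mathbb E\|TR\|^2\le C\|R\|^2$.

Now move each node to the left end of its grid cell. This leaves $TF_0$ unchanged, and it changes $TF$ by at most $\epsilon$ because the mesh is fine enough. Hence some choice of grid nodes satisfies

$$\sum_T\|TR\|^2\preceq\|R\|^2+\epsilon^2.\tag{S.12}$$

Fix such a choice, and put

$$V_{T,Q}=W_{T,Q}+\mathrm{span}(1_QTF_0),\qquad g_{T,Q}=w_{T,Q}-1_QTF_0\in V_{T,Q}.$$

By (S.8), (S.9) and (S.12),

$$\Big\|R-\sum_{T,Q}g_{T,Q}\Big\|\preceq\epsilon,\qquad\sum_{T,Q}\|g_{T,Q}\|^2\preceq\|R\|^2+\epsilon^2,\qquad\sum_{T,Q}\dim V_{T,Q}\preceq2^L.$$

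Let $\mathcal D$ contain an orthogonal basis of $V_{T,Q}$, with norms in $[1/2,1]$, for every term of (S.8), every $Q$, and every possible value of the labels involved. Expand each $g_{T,Q}$ in the basis belonging to its true labels. The coefficients have total $\ell_1$ norm at most

$$2\sum_{T,Q}(\dim V_{T,Q})^{1/2}\|g_{T,Q}\|\preceq2^{L/2}(\|R\|+\epsilon),$$

by the Cauchy–Schwarz inequality. This is (2.1).

**Step 5. Computation.** There are polynomially many tuples of labels, and all spanning functions are constant on the cells of a grid of polynomial size. Their values are integrals in a fixed dimension, of piecewise Hölder functions with polynomial bounds. These can be computed as rationals to accuracy $n^{-A}$ in polynomial time, for any fixed $A$.

The coefficients of $g_{T,Q}$ in the spanning functions are polynomially bounded. For large $A$, we may therefore replace the spanning functions by the computed ones before forming $V_{T,Q}$, without affecting the bounds of Step 4. The orthogonalization is then exact rational linear algebra. ∎

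### S2. Proof of Theorem 2

The bound $a_{\rm giv}\le2m/(2m+1)$ follows from the univariate lower bound of Stone (1982), by taking $G$ linear on $[-1,1]$ and $f_2=\cdots=f_p=0$. Taking $f(x)=x_1$ gives $a_{\rm unk}\le2\beta/(2\beta+1)=2m\beta/(2m\beta+m)$ in the same way. Clearly $a_{\rm unk}\le a_{\rm giv}$.

Now suppose that a polynomial-time estimator has exponent $a\in(0,1)$ for given links, uniform $X$ and binary $Y$. We turn it into a test for the problem of Section 3.

Fix integers $M,S\ge2$, and put $k=pMS$ and $b=q^M$. Constants may depend on $k$. Write $e(u)=\exp(2\pi iu)$. The notation of Section S1 is no longer in force.

**Step 1. Preparing the equations.** Divide the unknowns into $k$ groups of size $q$. Write them as $z_{v,t}\in\{0,\dots,q-1\}$, where $v$ is the group and $0\le t<q$. Suppose for now that the $k$ values $z_{v,0}$ are known.

Keep only the equations that contain one unknown from each group. An equation is kept with probability at least $k!/k^k$. Whenever a kept equation contains some $z_{v,0}$, with probability $1/2$ move that term to the right-hand side and write $0\cdot z_{v,t}$ in its place, with $t$ uniform.

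The left-hand side is now described by a *pattern* $\xi=(t_v,c_v)_v$, in which zero coefficients are allowed. Each of the $q^{2k}$ patterns arises from an input equation with a known probability $\nu(\xi)\ge cq^{-2k}$. Under the planted law, the new right-hand side $y$ satisfies

$$\mathbb E\{e(y/q)\mid\xi,z\}=\delta\chi(\xi),\qquad\chi(\xi)=e\Big(\sum_vc_vz_{v,t_v}/q\Big).\tag{S.13}$$

Under the null law this conditional mean is zero.

**Step 2. The regression function.** Fix a 1-periodic $C^m$ function $\psi$, piecewise polynomial with rational knots and coefficients, with two properties. It vanishes near the integers, and it equals $\mathrm{dist}(u,Z)$ whenever $\mathrm{dist}(u,\frac12Z)\ge1/(4M)$.

Index the groups by $v=(j,\ell,i)$, where $1\le j\le p$, $1\le\ell\le S$ and $0\le i<M$. Define

$$u_v(x)=b^\ell x_j-\frac i{2M},\qquad\vartheta_v(x)=b^{2S-2\ell}q^i\,\psi(u_v(x)),\qquad c_v(x)=\lfloor q\vartheta_v(x)\rfloor\bmod q.$$

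Let $t_v(x)$ be the coefficient of $q^i$ in the base-$q$ expansion of $\lfloor u_v(x)\rfloor\bmod b$. Put

$$\Phi(x)=\sum_vz_{v,t_v(x)}\,\vartheta_v(x).$$

This function is additive. Its components are $C^m$, because $\vartheta_v$ vanishes near every jump of $t_v$. For $0\le h\le m$, their $h$th derivatives are bounded by

$$C\max_{1\le\ell\le S}b^{2S+1+(h-2)\ell}\le Cb^{mS+1}=:\lambda,$$

where we used $m\ge2$.

Thus $f=\Phi/\lambda$ satisfies (B). Choose a rational $\varepsilon\asymp\lambda^{-\beta}$ small enough that the links $\varepsilon\cos(2\pi\lambda u)$ and $\varepsilon\sin(2\pi\lambda u)$ satisfy (C). These links do not depend on $z$. The corresponding regression functions are the real and imaginary parts of $\varepsilon e(\Phi)$, and at least one of them has squared norm at least $\varepsilon^2/2$.

**Lemma 2.** *If $X$ is uniform, then $(t_v(X),c_v(X))_v$ equals any given pattern with probability at most $Cq^{-2k+k/M}$.*

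**Proof.** By independence, it suffices to prove the bound $Cq^{-2MS+S}$ for one coordinate $x=x_j$.

The integer $\lfloor u_v\rfloor$ equals $\lfloor b^\ell x\rfloor$ or $\lfloor b^\ell x\rfloor-1$. Adding one modulo $b$ changes each base-$q$ digit by zero or one modulo $q$. Hence the $t_v$ leave at most two choices for each of the first $MS$ base-$q$ digits of $x$. They confine $x$ to at most $2^{MS}$ base-$b$ intervals of length $b^{-S}$.

Cut each of these intervals into $4M$ equal parts, and consider the interior of one part. For each $\ell$, the values of $b^\ell x$ stay between two consecutive multiples of $1/(4M)$. The conditions $\mathrm{dist}(u_v,\frac12Z)<1/(4M)$, for $i=0,\dots,M-1$, define disjoint sets whose endpoints are such multiples. So for all but one $i$, the function $\vartheta_v$ is affine on this part, with slope $\pm b^{2S-\ell}q^i$. We obtain $(M-1)S$ affine functions whose absolute slopes are distinct powers of $q$, all at least $b^S$.

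Impose the conditions on their $c_v$ in increasing order of absolute slope. Suppose the set obtained so far is covered by intervals of length at most $l$, and that the next absolute slope $\omega$ satisfies $l\omega\ge1$. Within each interval, the next condition leaves at most $3l\omega$ intervals of length at most $1/(q\omega)$. The product of the number of intervals and the length bound is thus multiplied by at most $3/q$.

The following slope is at least $q\omega$, so the argument can be repeated. Starting from $l=b^{-S}$, we end with measure at most $b^{-S}(3/q)^{(M-1)S}$. Summing over the boundedly many parts proves the lemma. ∎

**Step 3. From equations to observations.** Let $\mathsf K(u)=q^{-1}\sum_{h=0}^{q-1}e(hu)$. For an integer $0\le\zeta<q$ and real $\vartheta$,

$$e(\zeta\vartheta)=\sum_{c\in Z_q}\mathsf K(\vartheta-c/q)\,e(\zeta c/q).$$

Consequently

$$e(\Phi(x))=\sum_\xi W(x,\xi)\chi(\xi),\qquad W(x,\xi)=\prod_v1\{t_v=t_v(x)\}\,\mathsf K(\vartheta_v(x)-c_v/q).\tag{S.14}$$

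Let $\varpi$ be the probability on $Z_q$ proportional to $1/(1+|h|)$, where $|h|$ is the cyclic distance to zero. Define

$$\pi(\xi|x)=\prod_v1\{t_v=t_v(x)\}\,\varpi(c_v-c_v(x)),\qquad\pi(\xi)=\int\pi(\xi|x)\,dx.$$

The bound $|\mathsf K(u)|\le\min\{1,1/(2q\,\mathrm{dist}(u,Z))\}$ gives $|W(x,\xi)|\le\Lambda\pi(\xi|x)$, with $\Lambda=(C\log q)^k$. The law $\pi(\xi)$ is an average of shifts of the law in Lemma 2. Hence $\pi(\xi)\le\Gamma\nu(\xi)$, with $\Gamma=Cq^{k/M}$.

Assume that $\delta\ge\Lambda\varepsilon$. Accept a prepared equation $(\xi,y)$ with probability $\pi(\xi)/\{\Gamma\nu(\xi)\}$. Each input equation is then accepted with probability $1/\Gamma$. For an accepted equation, draw $X$ from the density $\pi(\xi|x)/\pi(\xi)$, and draw $Y\in\{-1,1\}$ with mean

$$\frac\varepsilon\delta\,\mathrm{Re}\Big\{e(y/q)\,\frac{W(X,\xi)}{\pi(\xi|X)}\Big\}\in[-1,1].$$

For the sine link, use the imaginary part.

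Then $X$ is uniform, and $\xi$ has law $\pi(\cdot|X)$ given $X$. Under the planted law and given $z$, (S.13) and (S.14) show that the pairs $(X,Y)$ are independent observations with $\mathbb E(Y|X)=\varepsilon\,\mathrm{Re}\,e(\Phi(X))$, or the imaginary part. Under the null law, $\mathbb E(Y|X)=0$ whatever values were used for the $z_{v,0}$.

To carry this out in polynomial time, evaluate $W$ and $\pi(\xi|x)$ at $x$ rounded to a sufficiently fine grid of inverse polynomial mesh. The functions $t_v$ and $c_v$ have polynomially many jumps, so Lemma 2 still holds with a larger constant. The function $\Phi$ has a polynomial Lipschitz constant. The law of polynomially many observations thus changes by an arbitrarily small inverse power of $q$ in total variation, and the same is true of rounding in the arithmetic.

**Step 4. The test.** Let $n=\lceil\varepsilon^{-2/a}\log q\rceil$, and assume that $N\ge4\Gamma n$. Try all $q^k$ possible values of $(z_{v,0})_v$, and both links.

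In each trial, generate $2n$ observations, and abandon the trial if fewer are available. Apply the estimator to the first $n$ and truncate the result to $[-\varepsilon,\varepsilon]$. Compute the average of $Y\hat F(X)$ over the remaining $n$. Declare the planted law if some trial gives an average above $\varepsilon^2/8$.

Under the null law, Hoeffding's inequality bounds the error probability by $2q^k\exp(-n\varepsilon^2/128)+o(1)$. This tends to zero, because $a<1$ makes $n\varepsilon^2$ at least a positive power of $q$.

Under the planted law, consider the trial with the true values $z_{v,0}$ and with $\|F\|^2\ge\varepsilon^2/2$. It has enough observations with probability tending to one. Since $n^{-a}=o(\varepsilon^2)$, Markov's inequality gives $\|\hat F-F\|\le\varepsilon/4$ with probability tending to one. In that event $\langle F,\hat F\rangle\ge\varepsilon^2/4$. Another application of Hoeffding's inequality shows that the test succeeds.

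**Step 5. Parameters.** We have $\varepsilon\asymp q^{-kg}$, where $g=\beta(m+1/S)/p$. For large $q$, the requirements $N\ge4\Gamma n$ and $\delta\ge\Lambda\varepsilon$ hold with

$$u=\frac kM+\frac{2kg}a+1,\qquad w=kg-1\ \text{ or }\ w=0.$$

Let $M,S\to\infty$. With $w=kg-1$,

$$\frac{u-2w}k\to\frac{2m\beta}p\Big(\frac1a-1\Big).$$

This limit is below one when $a>2m\beta/(2m\beta+p)$. In that case, sufficiently large fixed $M$ and $S$ contradict (D), which proves (i). With $w=0$ the limit is $2m\beta/(pa)$, which proves (ii). ∎

### S3. Proof of Proposition 4

The model contains the single-index model, up to a fixed rescaling of the link, so Theorem 2 gives the upper limit.

For the estimator, take $d=p$, so that $m\theta=m\beta/p\le1/2$. The decomposition (S.1), Bernstein's inequality and (S.3) hold on $R^r$ with a radial $\varphi$. Replace $\mu_{s,x}$ by $\delta_{P_I(x)}$, where $P_I$ is now the vector of rounded Taylor polynomials. Then (S.6) remains true.

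Expand $\delta_{f_1(x_1)}*\cdots*\delta_{f_p(x_p)}$ as in (S.8), with convolution as the product, and integrate $G$. By (S.10), the second sum contributes $\preceq\epsilon$.

On each rectangle $Q$, a term of the first sum is a signed sum of at most $2^p$ functions $G\{\sum_jP_{I_j}(x_j)\}$. It therefore has polynomially many possible forms. By (S.1), (S.3) and (S.6), its supremum norm is $\preceq2^{-m\theta|\mathbf s|}$.

Let the dictionary consist of all these forms, approximated by step functions and scaled to have norms in $[1/2,1]$. Then $F$ is within $\preceq\epsilon$ of a combination whose $\ell_1$ norm is

$$\preceq\sum_{|\mathbf s|\le L}2^{(1/2-m\theta)|\mathbf s|}\preceq2^{L/2}\epsilon.$$

A single round of the procedure in the proof of Theorem 1, with $F_0=0$, has risk $\preceq\epsilon^2$. ∎

## References

Auer, P., Herbster, M. and Warmuth, M. K. (1996). Exponentially many local minima for single neurons. *Adv. Neural Inform. Process. Syst.* **8**.

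Bangachev, K., Bresler, G., Tiegel, S. and Vaikuntanathan, V. (2024). Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *Proc. COLT*.

Brennan, M., Bresler, G., Hopkins, S. B., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *Proc. COLT*.

Bresler, G. and Harbuzova, A. (2026). Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.

Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. *Proc. STOC*.

Demanet, L. and Ying, L. (2007). Wave atoms and sparsity of oscillatory patterns. *Appl. Comput. Harmon. Anal.* **23**, 368-387.

Feige, U. (2002). Relations between average case complexity and approximation complexity. *Proc. STOC*.

Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* **10**, 971-988.

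Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

Hayakawa, S. and Suzuki, T. (2020). On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. *Neural Networks* **123**, 343-361.

Horowitz, J. L. and Mammen, E. (2004). Nonparametric estimation of an additive model with a link function. *Ann. Statist.* **32**, 2412-2443.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* **35**, 2589-2619.

Jain, A., Lin, H. and Saha, S. (2024). A systematic study of sparse LWE. *Proc. CRYPTO*.

Kocurek, N. and Manohar, P. (2025). Spectral refutations of semirandom $k$-LIN over larger fields. arXiv:2508.18185.

Li, K. C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**, 316-327.

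Lian, H. and Wang, Q. (2016). Kernel additive sliced inverse regression. *Statist. Sinica* **26**, 527-546.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* **48**, 1875-1897.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* **4**, 240-243.

Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *Adv. Neural Inform. Process. Syst.* **34**.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040-1053.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13**, 689-705.

Tibshirani, R. (1996). Regression shrinkage and selection via the Lasso. *J. Roy. Statist. Soc. Ser. B* **58**, 267-288.

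Wu, H.-M. (2008). Kernel sliced inverse regression with applications to classification. *J. Comput. Graph. Statist.* **17**, 590-610.

Wu, Y. and Maggioni, M. (2026). The manifold-index model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.
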